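# Asymptotic distributions of kernel estimators for functional data on equally spaced grids of unequal sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimators of the mean and of the off-diagonal covariance are studied when subject $i$ is observed with noise at the times $j/N_i$. The sizes $N_i$ are drawn independently of the curves, with a smooth positive profile, from the integers $m+1,\dots,m+D$, where $D\le m$. Bandwidths have the usual order for twice differentiable functions and are small compared with $1/m$. When $m$ and $D$ grow as powers of the sample size $n$, the normal limit known for random design holds for the local linear estimator at a point, for all such bandwidths, if and only if the point satisfies an explicit Diophantine condition. For $D=m=\lfloor n^\gamma\rfloor$, $\gamma<1/4$, almost every point satisfies it if $\gamma>1/9$ (mean) or $\gamma>1/7$ (covariance), and no point does otherwise. For Gaussian errors, the minimax exponent at a nonresonant point is computed from its Diophantine exponent. At a randomly chosen point, the limit at the threshold is a defective normal mixture over random lattices. Above the threshold, for a smooth kernel, $D=o(m)$ and a nonvanishing gradient, the Nadaraya–Watson estimator at a random point converges at a slower rate to a law with infinite variance.

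*AMS subject classification:* 62G08; 62R10; 11J83

*Keywords:* Asymptotic distribution; Covariance; Diophantine approximation; Equally spaced design; Functional data; Random lattice

## 1. Introduction

Many curves are recorded at a fixed frequency over a period whose length depends on the subject. Strides, heartbeats and spoken words are examples. Once time has been rescaled to $[0,1]$, subject $i$ is seen on the grid $j/N_i$, $1\le j\le N_i$. Each grid is regular, but the grids differ, and their union can be much finer than any one of them.

Yao [15] proved asymptotic normality of pooled kernel estimators of the mean and covariance for random numbers of independent observation times. Within-subject correlation is negligible there because the bandwidth is small compared with $1/N$. Section 4 of that paper asserts the same limits for a common equally spaced grid. In that setting the bandwidth condition leaves at most one design point in the smoothing window, so the local linear fit is not determined. This suggests combining the two sampling plans of [15]: keep the equal spacing, but let the number of observations be random. Is variation in the grid size alone enough to restore the normal limits?

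Later theory does not cover this plan. For independent times, Zhang and Wang [16] obtained normal limits from sparse to dense sampling, and Yan and Yao [14] obtained minimax rates for the covariance. For a common grid, Berger et al. [2] and Berger and Holzmann [3] obtained optimal rates. Cai and Yuan [5] showed that, for a mean with two derivatives, a common grid of size $m$ leaves a squared error of order $m^{-4}$, which independent times avoid. We know of no distribution theory for unequal grids at resolutions finer than the individual grids.

This paper shows that the answer is arithmetic. Under the assumptions of Section 2, with polynomially growing sizes, we characterize the points at which the local linear estimators have the random design limit for every bandwidth constant (Theorem 2). For Gaussian errors we characterize the nonresonant points at which any estimator attains the random design rate (Theorem 3). We also find the limit at a random point when the sizes vary by the critical amount (Theorem 4). The Nadaraya–Watson estimators behave differently, although under a uniform random design they have the same limits as the local linear ones. Their sensitivity to the design is classical [7]. Here the very condition that removes the within-subject correlation allows a lattice counting error to dominate them (Theorem 5).

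The number-theoretic tools are borrowed. The distance from a random point to the Farey fractions was studied by Kargaev and Zhigljavsky [8] and Marklof [10]. The description of such local statistics by random lattices and their translates is taken from Marklof and Strömbergsson [11] and Marklof [9]. Lattice series with random phases, similar to the one in Theorem 5, occur in the work of Dolgopyat and Fayad [6] on toral translations.

Section 2 gives general results on the pooled design and the estimators. Section 3 applies them at a fixed point and Section 4 at a random point. Section 5 treats the Nadaraya–Watson estimators, and Section 6 contains a discussion.

## 2. General results for grids of unequal sizes

Let $X_1,\dots,X_n$ be independent copies of a process $X$ on $[0,1]$ with mean $\mu$ and covariance $C$. The data are
$$Y_{ij}=X_i(j/N_i)+\varepsilon_{ij},\qquad 1\le j\le N_i .\tag{1}$$
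The integers $m=m_n$ and $D=D_n$ satisfy $D\le m$ and $D\to\infty$. We assume the following.

(A1.1) The $N_i$ are i.i.d. copies of $N\in\{m+1,\dots,m+D\}$, and $P(N=q)$ is proportional to $g((q-m)/D)$. Here $g$ is a fixed, strictly positive, twice continuously differentiable density on $[0,1]$.

(A1.2) Sizes, trajectories and errors are mutually independent. The errors are i.i.d. with mean zero and variance $\sigma^2>0$.

The two estimation problems are indexed by the dimension $d$ of the smoothing. For $d=1$, put $\theta=\mu$, $\Omega=(0,1)$ and $v(t)=\mathrm{var}\,X(t)+\sigma^2$. For $d=2$, put $\theta=C$, $\Omega=\{(s,t):0<s<t<1\}$ and
$$v(s,t)=\mathrm{var}\big[\{X(s)-\mu(s)+\varepsilon_{11}\}\{X(t)-\mu(t)+\varepsilon_{12}\}\big].$$
For a bandwidth $b$, write $s_n^2=nE(N^d)b^d$.

(B1) $\mu$ and $\theta$ are twice continuously differentiable on $(0,1)$ and $\Omega$, respectively, and $v$ is continuous on $\Omega$. Also $\sup_tE|X(t)|^{3d}<\infty$ and $E|\varepsilon_{11}|^{3d}<\infty$.

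(B2) $K(u)=\prod_{l=1}^dK_1(u_l)$, where $K_1$ is an even Lipschitz density which is positive exactly on $(-1,1)$.

(B3) $mb\to0$ and $s_nb^2\to\beta\in(0,\infty)$.

Thus $b$ has the order of $b_0=(nm^d)^{-1/(d+4)}$. Throughout, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the distance to the nearest integer, and $e_1$ is the first unit vector. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. A *test function* is a compactly supported Lipschitz function.

For $x\in\Omega$ and $j\in\mathbb Z^d$, put $u_{ij}=(j/N_i-x)/b$. For $d=1$ the responses are $Z_{ij}=Y_{ij}$. For $d=2$ they are the raw covariances
$$Z_{ij}=\{Y_{ij_1}-\hat\mu(j_1/N_i)\}\{Y_{ij_2}-\hat\mu(j_2/N_i)\},$$
where $\hat\mu$ is the local linear mean estimator with the same bandwidth $b$, set to zero where it does not exist. For small $b$ the window $|u_{ij}|<1$ contains only observed indices, with $j_1<j_2$ if $d=2$.

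The local design measure and its expectation over the sizes are
$$\hat\nu_n(f)=s_n^{-2}\sum_{i=1}^n\sum_{j\in\mathbb Z^d}f(u_{ij}),\qquad \nu_n(f)=E\hat\nu_n(f).$$
Let $p(u)=(1,u^T)^T$. For a locally finite measure $\nu$, put $S(\nu)=\nu(Kpp^T)$ and $K_\nu=e_1^TS(\nu)^{-1}pK$. The local linear and Nadaraya–Watson estimators are
$$\hat\theta_{\rm L}(x)=s_n^{-2}\sum_{i,j}K_{\hat\nu_n}(u_{ij})Z_{ij},\qquad 
\hat\theta_{\rm N}(x)=\frac{\sum_{i,j}K(u_{ij})Z_{ij}}{\sum_{i,j}K(u_{ij})},$$
with $0/0=0$. We say that $\hat\theta_{\rm L}(x)$ *exists* if $S(\hat\nu_n)$ is invertible, that is, if the local least squares problem has a unique solution. In our normalization, the limit in [15, Corollaries 2 and 4] for uniformly distributed times reads
$$s_n\{\hat\theta_{\rm L}(x)-\theta(x)\}\xrightarrow{\mathcal D}\mathcal N\Big(\frac\beta2\,\Delta\theta(x)\int u^2K_1(u)\,du,\ \ v(x)\int K^2\Big).\tag{2}$$
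We take (2) to include existence with probability tending to one.

### 2.1. Equidistribution of the pooled design

Put $\rho=mb$, $\kappa_n=D/m$, $\tau_n=D\rho^d$ and $y_q=(q-m)/D$. By (A1.1),
$$\nu_n(f)=\frac{A_n(f)}{\tau_nG_n},\qquad A_n(f)=\sum_{q=m+1}^{m+D}g(y_q)\sum_{j\in\mathbb Z^d}f\Big(\frac{j-qx}{qb}\Big),\tag{3}$$
where $G_n=D^{-1}\sum_qg(y_q)(1+\kappa_ny_q)^d$. On average over $x$, the number of pairs $(q,j)$ in a window has order $\tau_n$. How evenly they fill a particular window is governed by
$$\lambda_n(x)=\min_{k\in\mathbb Z^d\setminus\{0\}}\max\{\rho|k|,\ D\|k\cdot x\|\}.$$

**Lemma 1.** *Assume* (A1.1) *and let $f$ be a test function. Uniformly over $x$ and $b>0$ with $\lambda_n(x)\ge1$,*
$$\Big|\nu_n(f)-\int f\Big|\lesssim\frac1{\min\{\lambda_n(x),D\}}.\tag{4}$$
*If $\rho\to0$, $\tau_n\to\infty$ and $x$ is random with a density on $[0,1]^d$, then $\lambda_n(x)\to\infty$ in probability.*

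**Proof.** The quantity $A_n(f)$ is the sum of $F(y,z)=\mathbf 1_{(0,1]}(y)g(y)f(z/(1+\kappa_ny))$ over
$$\Gamma_n=\Big\{\Big(\frac{q-m}D,\frac{j-qx}\rho\Big):q\in\mathbb Z,\ j\in\mathbb Z^d\Big\}.$$
This set is a translate of a lattice of covolume $1/\tau_n$. The dual lattice consists of the vectors $(D(k\cdot x-l),\rho k)$ with $k\in\mathbb Z^d$ and $l\in\mathbb Z$. Its nonzero vectors have length at least $\min\{\lambda_n(x),D\}$.

By the transference theorem [1], the covering radius of a lattice times the length of its shortest nonzero dual vector is bounded by a constant depending only on the dimension. So the Voronoi cells of $\Gamma_n$ have radius $h_n\lesssim1/\min\{\lambda_n(x),D\}$.

The function $F$ is bounded, has bounded support, and is Lipschitz apart from jumps on the hyperplanes $y=0$ and $y=1$. Comparing sum and integral cell by cell gives
$$\tau_n^{-1}A_n(f)=\int f\cdot\int_0^1g(y)(1+\kappa_ny)^d\,dy+O(h_n).$$
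The last integral equals $G_n+O(1/D)$, which proves (4).

For uniform $x$ and $k\ne0$, the variable $k\cdot x$ is uniform modulo one. Hence, for $M\ge1\ge\rho$,
$$P\{\lambda_n(x)\le M\}\le(3M/\rho)^d\,2M/D\lesssim M^{d+1}/\tau_n.$$
Absolute continuity gives the last assertion. □

### 2.2. Asymptotic normality for a general limiting design

When $S(\nu)$ is invertible, define
$$B(\nu,x)=\frac\beta2\int K_\nu(u)\,u^T\nabla^2\theta(x)u\,d\nu(u),\qquad V(\nu,x)=v(x)\,\nu(K_\nu^2).$$
Here $V>0$, because $\nu(K_\nu)=1$ and $v\ge\sigma^{2d}$. For Lebesgue measure, $K_\nu=K$ and these are the parameters in (2).

**Theorem 1.** *Assume* (A1.1)–(B3). *Let $x_n\to x\in\Omega$, and suppose that the measures $\nu_n$ at $x_n$ converge on test functions to a locally finite measure $\nu$. If $d=2$, suppose also that the one-dimensional $\lambda_n$ tends to infinity at both coordinates of $x_n$.*

(a) *If $S(\nu)$ is invertible, then $\hat\theta_{\rm L}(x_n)$ exists with probability tending to one, and*
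$$s_n\{\hat\theta_{\rm L}(x_n)-\theta(x_n)\}\xrightarrow{\mathcal D}\mathcal N\big(B(\nu,x),V(\nu,x)\big).$$

(b) *If $\nu$ is Lebesgue measure, then*
$$\hat\theta_{\rm N}(x_n)-\theta(x_n)=b\{1+o_p(1)\}\,\nabla\theta(x_n)\cdot\nu_n(uK)+O_p(b^2).\tag{5}$$

**Proof.** Since $\rho\to0$, each subject eventually has at most one $u_{ij}$ in any given compact set. For a test function $f$ we therefore have $\mathrm{var}\,\hat\nu_n(f)\le s_n^{-2}\nu_n(f^2)$, so that
$$\hat\nu_n(f)=\nu_n(f)+O_p(s_n^{-1}).\tag{6}$$
This gives existence in (a). In both parts the estimator has the form $\sum W_{ij}Z_{ij}$. The weights depend only on the sizes, and
$$\sum|W_{ij}|=O_p(1),\qquad\max|W_{ij}|=O_p(s_n^{-2}).\tag{7}$$

Suppose first that, when $d=2$, the raw covariances are centered at the true mean. Given the sizes, the nonzero summands are independent. The response $Z_{ij}$ has mean $\theta(j/N_i)$, variance $v(j/N_i)$ and bounded third absolute moment.

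The local linear weights reproduce affine functions. By Taylor's formula and (6), the conditional mean and variance of $s_n(\hat\theta_{\rm L}-\theta)$ converge in probability to $B(\nu,x)$ and $V(\nu,x)$. Also $\sum|s_nW_{ij}|^3=O_p(s_n^{-1})$, so Lyapunov's theorem gives (a).

The conditional bias of $\hat\theta_{\rm N}$ is $b\nabla\theta(x_n)\cdot\hat\nu_n(uK)/\hat\nu_n(K)+O_p(b^2)$. Its conditional standard deviation is $O_p(s_n^{-1})=O_p(b^2)$. Together with (6), this gives (b).

It remains to account for $\hat\mu$ when $d=2$. By Lemma 1 and the argument for (6), the one-dimensional design measures at the coordinates of $x_n$ converge in probability to Lebesgue measure. The convergence is uniform over the functions $K_1(\cdot-u)(\cdot-u)^l$ with $|u|\le1$ and $0\le l\le2$, because these have a common compact support and are totally bounded in the supremum norm.

Thus, on an event determined by the sizes whose probability tends to one, $\hat\mu$ exists within distance $b$ of both coordinates. There its weights are $O((n\rho)^{-1})$ and have bounded absolute sum. On this event write $\hat\mu-\mu=r+\zeta$, where $r$ is the conditional bias. Then $|r|\lesssim b^2$, and the conditional variance of $\zeta$ is $O((n\rho)^{-1})$.

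Let $\tilde Y$ denote an observation minus its true mean. Using $\hat\mu$ changes each raw covariance by
$$-\tilde Y_1(r_2+\zeta_2)-\tilde Y_2(r_1+\zeta_1)+(r_1+\zeta_1)(r_2+\zeta_2),$$
where the subscripts refer to the two times. By conditional independence and (7), the terms $\tilde Yr$ contribute $O_p(b^2/s_n)$ to the estimator. By the Cauchy–Schwarz inequality, the others contribute $O_p((n\rho)^{-1/2}+b^4)$. Since $s_n^2\asymp n\rho^2\asymp b^{-4}$ and $\rho\to0$, both contributions are $o_p(s_n^{-1})$. □

## 3. Applications to estimation at a fixed point

In this section
$$m=\lfloor n^\gamma\rfloor,\qquad D=\lfloor n^\delta\rfloor,\qquad0<\delta\le\gamma<\tfrac14,\qquad w=\frac{(d+4)\delta}{1-4\gamma}.\tag{8}$$
Then $mb_0\asymp D^{-1/w}\to0$, and every constant multiple of $b_0$ satisfies (B3). Define
$$\ell(x)=\liminf_{|k|\to\infty}|k|^w\|k\cdot x\|,\qquad k\in\mathbb Z^d.$$
Call $x$ *resonant* if $k\cdot x\in\mathbb Z$ for some $k\ne0$. For $d=1$ this means that $x$ is rational. A resonant point has $\ell(x)=0$.

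### 3.1. Asymptotic distributions of local linear estimators

Each near-resonance opens a hole in the design at some sample size.

**Lemma 2.** *Assume* (8) *and let $\eta=\|k\cdot x\|\in(0,1/100]$. There is an $n$ with $1/100\le D_n\eta\le1/5$ such that*
$$|j/q-x|\ge r_n:=(400\,m_n|k|)^{-1}\qquad\text{for all }j\in\mathbb Z^d,\ m_n<q\le m_n+D_n.$$
*For this $n$ we have $r_n/b_0\asymp(|k|^w\eta)^{-1/w}$, with constants independent of $k$.*

**Proof.** The sequences $m_n$ and $D_n$ are nondecreasing and take every positive integer value. Choose $n_0$ with $D_{n_0}=\lceil1/(100\eta)\rceil$, so that $1/100\le D_{n_0}\eta\le1/50$.

If $m_{n_0}\eta\le1/4$, take $n=n_0$. Then $1/100\le q\eta\le1/2$ for every admissible $q$.

Otherwise choose $n\ge n_0$ with $m_n\le m_{n_0}+1/\eta<5m_{n_0}$ such that the fractional part of $m_n\eta$ lies in $[1/4,1/2]$. Then
$$(n/n_0)^\delta\le(n/n_0)^\gamma\le(m_n+1)/m_{n_0}\le5.$$
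Hence $D_n\le10D_{n_0}$ and $D_n\eta\le1/5$. The fractional part of $q\eta$ therefore lies in $[1/4,7/10]$ for every admissible $q$.

In both cases,
$$1/100\le\|q\,k\cdot x\|\le|k\cdot(j-qx)|\le4m_n|k|\,|j/q-x|.$$
The last assertion follows from $m_nb_0\asymp D_n^{-1/w}\asymp\eta^{1/w}$. □

**Theorem 2.** *Assume* (A1.1)–(B2) *and* (8), *and fix $x\in\Omega$. The following are equivalent.*

(i) *The limit* (2) *holds for every bandwidth sequence satisfying* (B3).

(ii) *For every such sequence, $\hat\theta_{\rm L}(x)$ exists with probability tending to one.*

(iii) $\ell(x)=\infty$.

*If $\ell(x)=0$, then for every such sequence there are infinitely many $n$ at which $\hat\theta_{\rm L}(x)$ exists with probability zero.*

**Proof.** Assume (iii), and suppose that $\lambda_n(x)\le M$ along a subsequence. The minimizing vectors satisfy
$$|k|^w\|k\cdot x\|\le M^{w+1}/(\rho^wD)=O(1),$$
so they lie in a finite set. They also satisfy $0<\|k\cdot x\|\le M/D\to0$, which is a contradiction. Thus $\lambda_n(x)\to\infty$. For $d=2$, restricting $k$ to the axes shows the same at each coordinate of $x$. Lemma 1 and Theorem 1(a) now give (i). Statement (i) includes (ii).

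Next let $x$ be resonant, with $k\cdot x=l\in\mathbb Z$. For a design point $j/q$ in the window, $k\cdot j/q-l$ is a multiple of $1/q$ whose absolute value is at most $2|k|b=o(1/m)$. It therefore vanishes for large $n$. All points of the window then satisfy $k\cdot u_{ij}=0$, and $S(\hat\nu_n)$ is singular.

Finally let $x$ be nonresonant with $\ell(x)<\infty$. Apply Lemma 2 to a sequence $|k|\to\infty$ along which $|k|^w\|k\cdot x\|\to\ell(x)$. This gives sample sizes tending to infinity for which $r_n/b_0$ is bounded away from zero. For $b=cb_0$ with $c$ small, the window is empty at those sample sizes, so (ii) fails. If $\ell(x)=0$, then $r_n/b_0\to\infty$, and this happens for every bandwidth sequence satisfying (B3). □

**Corollary 1.** *In Theorem 2, if $w\le d$, then* (i) *holds at no point. If $w>d$, then the points at which* (i) *fails form a dense set of Hausdorff dimension $d-1+(d+1)/(w+1)<d$.*

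**Proof.** By Dirichlet's theorem, every $x$ satisfies $\|k\cdot x\|\le|k|^{-d}$ for infinitely many $k$. This proves the first claim.

For $w'>d$, let $E(w')$ be the set of $x$ with $\|k\cdot x\|<|k|^{-w'}$ infinitely often. It has dimension $d-1+(d+1)/(w'+1)$ by the Jarník–Besicovitch theorem and its extension to linear forms [4]. The set $\{\ell<\infty\}$ lies between $E(w+\epsilon)$ and $E(w-\epsilon)$ for every small $\epsilon>0$. It contains the rational points. For $d=2$ it is symmetric in the coordinates, so restriction to $\Omega$ preserves its dimension. □

For $D=m$ the corollary reads as follows.

| Target | Condition $w>d$ | Dimension of the exceptional set |
|---|---|---|
| Mean | $\gamma>1/9$ | $2(1-4\gamma)/(1+\gamma)$ |
| Covariance | $\gamma>1/7$ | $1+3(1-4\gamma)/(1+2\gamma)$ |

### 3.2. Pointwise minimax rates

At a rational $t$, a positive fraction of the subjects is observed at $t$ itself, so the failure in Theorem 2 is easily repaired. At nonresonant points the holes limit every estimator.

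Fix $M_0>0$ and let the errors be $\mathcal N(0,\sigma^2)$. Consider the processes with $\sup_tEX(t)^{2d}\le M_0$ for which $\mu$ on $[0,1]$, and for $d=2$ also $C$ on $[0,1]^2$, have continuous derivatives of orders zero to two bounded by $M_0$. Let $R_n(x)$ be the minimax mean squared error for $\theta(x)$ over this class. The Diophantine exponent of $x$ is
$$\omega(x)=\sup\{\omega:\|k\cdot x\|\le|k|^{-\omega}\text{ for infinitely many }k\}\in[d,\infty].$$

**Theorem 3.** *Assume* (A1.1), (A1.2), (8) *and Gaussian errors, and let $x\in\Omega$ be nonresonant. Then $R_n(x)=O((nm^d)^{-4/(d+4)})$ if and only if $\ell(x)>0$. Moreover,*
$$\limsup_{n\to\infty}\frac{\log R_n(x)}{\log n}=-4\min\Big\{\frac{1+d\gamma}{d+4},\ \gamma+\frac\delta{\omega(x)}\Big\}.\tag{9}$$

**Proof.** *Upper bounds.* Take a kernel as in (B2) and a large constant $M$. Put
$$Q_n=\min\{|k|:k\ne0,\ D\|k\cdot x\|<M\},\qquad b=\max\{b_0,\ M/(mQ_n)\}.$$
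Then $\lambda_n(x)\ge M$, and $mb\le M$ for large $n$. By Lemma 1 we can fix $M$ so that, for large $n$, $S(\nu_n)$ is as close as we wish to the positive definite matrix $\int Kpp^T$.

Each subject has a bounded number of points in the window. By Chebyshev's inequality, $S(\hat\nu_n)$ lies in a fixed small neighborhood of that matrix except with probability $O(s_n^{-2})=O(b_0^4)$. On the exceptional event, estimate by zero.

Otherwise the local linear weights satisfy (7) with deterministic bounds. For $d=1$, apply them to $Y_{ij}$. For $d=2$, apply them to $Y_{ij_1}Y_{ij_2}$, $Y_{ij_1}$ and $Y_{ij_2}$, truncate the last two fits to $[-M_0,M_0]$, and subtract their product from the first. Each fit has conditional bias $O(b^2)$ and conditional variance $O(s_n^{-2})$. Hence
$$R_n(x)\lesssim b_0^4+(mQ_n)^{-4}.$$

If $\|k\cdot x\|\gtrsim|k|^{-\omega}$ for all $k\neq0$, then $Q_n\gtrsim D^{1/\omega}$. When $\ell(x)>0$ we may take $\omega=w$, which gives $R_n(x)\lesssim b_0^4$. In general we may take any $\omega>\omega(x)$, or use $Q_n\ge1$ if $\omega(x)=\infty$. This gives "$\le$" in (9).

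*Lower bounds.* Let $\psi$ be a smooth function supported in $(-1,1)$ with $\psi(0)=1$, and write $\psi_t=\psi((\cdot-t)/r)$. Consider the two processes
$$X_\pm=\pm cr^2\psi_x\quad(d=1),\qquad X_\pm=cr\,\xi\,(\psi_s\pm\psi_t)\quad(d=2,\ x=(s,t)),$$
where $\xi$ is standard normal. For a small constant $c$ and all small $r$, both belong to the class, and $|\theta_+(x)-\theta_-(x)|\asymp r^2$.

Given the sizes, the two laws of the data are Gaussian. Their means ($d=1$) or covariance entries ($d=2$) differ by $O(r^2)$. They differ only at design points with $|j/N_i-x|<r$ and, for $d=2$, at the transposed entries. For centered Gaussian laws with covariances $\Sigma_\pm\ge\sigma^2I$, the sum of the two Kullback–Leibler divergences is
$$\tfrac12\mathrm{tr}\{\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\Sigma_+^{-1}(\Sigma_+-\Sigma_-)\}\le\frac{\mathrm{tr}\{(\Sigma_+-\Sigma_-)^2\}}{2\sigma^4}.$$
So in both dimensions the divergence is $O(r^4)$ times the expected number of pairs $(i,j)$ with $|j/N_i-x|<r$. Whenever it is bounded, Le Cam's two-point inequality [13, Chapter 2] gives $R_n(x)\gtrsim r^4$.

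With $n$ and $r=r_n$ from Lemma 2, the divergence is zero. If $\ell(x)=0$, it follows that $\limsup R_n(x)/b_0^4=\infty$.

For $0<\omega<\omega(x)$, infinitely many $k$ have $\eta\le|k|^{-\omega}$, and for these $|k|\lesssim D_n^{1/\omega}$. Thus $R_n(x)\gtrsim(mD^{1/\omega})^{-4}$ infinitely often. This proves "$\ge$" in (9) when $\omega(x)\ge w$, since the second term is then the minimum.

If $\omega(x)<w$, then $\ell(x)=\infty$. Take $r=b=b_0$. As in Theorem 2, $\lambda_n(x)\to\infty$, so by Lemma 1 the expected number of pairs is $O(s_n^2)=O(r^{-4})$. Therefore $R_n(x)\gtrsim b_0^4$, which completes the proof of (9). □

For example, take the mean with $D=m=\lfloor n^{1/6}\rfloor$. The exponent (9) is $-14/15$ at $t=1/\sqrt2$, as for independent times. At a Liouville number it is $-2/3$, as for a single common grid.

## 4. Extension to a random point and the limit at the threshold

We now drop (8). Let $x$ be random, independent of the data, with a density on $\Omega$.

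Let $\Lambda$ be independent of $x$ and have the Haar probability distribution on lattices of covolume one in $\mathbb R\times\mathbb R^d$. Given $x$ and $\Lambda$, let $U_0$ and $U_1$ be independent and uniform on the torus $\mathbb R^{1+d}/\Lambda$. The dual lattice $\Lambda^*$ is also Haar distributed. Siegel's formula [12] states that $E\sum_{\xi\in\Lambda\setminus\{0\}}F(\xi)=\int F$ for $F\ge0$. In particular, a fixed null set almost surely contains no nonzero vector of $\Lambda$ or $\Lambda^*$. Put
$$\Lambda_n=\{(q\rho^d,(j-qx)/\rho):q\in\mathbb Z,\ j\in\mathbb Z^d\}.$$

**Lemma 3.** *If $\rho\to0$, then $(x,\Lambda_n)\xrightarrow{\mathcal D}(x,\Lambda)$. If also $r_0$ and $r_1$ are real sequences with $r_1\to\infty$ and $r_0/r_1\to\infty$, then*
$$(x,\ \Lambda_n-r_0e_1,\ \Lambda_n-r_1e_1)\xrightarrow{\mathcal D}(x,\ \Lambda+U_0,\ \Lambda+U_1).$$

**Proof.** For $x$ uniform on $\mathbb R^d/\mathbb Z^d$, the first statement is the equidistribution theorem for expanding horospheres [9, Theorem 1]. It extends to any density by $L^1$ approximation with continuous functions.

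The triples are then tight, since the tori are compact. Let $(x,\Lambda+V_0,\Lambda+V_1)$ be a subsequential limit. Fix $z_0\in\mathbb R^d$ and $i\in\{0,1\}$, and replace $x$ by $x+\rho^{d+1}z_0/r_i$. This changes the law of $x$ by $o(1)$ in total variation. It replaces $\Lambda_n$ by $T\Lambda_n$, where $T(y,z)=(y,z-yz_0/r_i)$ tends to the identity. It therefore replaces $\Lambda_n-r_le_1$ by
$$T\{\Lambda_n-r_le_1-(0,\,r_lz_0/r_i)\},\qquad l=0,1.$$

Taking $i=0$ shows that the law of $V_0$ given $(x,\Lambda,V_1)$ is invariant under translations by $\{0\}\times\mathbb R^d$. Taking $i=1$ and discarding $V_0$ shows the same for $V_1$ given $(x,\Lambda)$. These translations are almost surely dense in the torus, because $\Lambda^*$ has no nonzero vector on $\mathbb Re_1$. Both conditional laws are therefore uniform. □

For $0<\tau<\infty$ and $0\le\kappa\le1$, put $\mathcal L=\Lambda-(\tau/\kappa)e_1$ if $\kappa>0$, and $\mathcal L=\Lambda+U_0$ if $\kappa=0$. Define a random discrete measure by
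$$\nu_{\mathcal L}(f)=\Big\{\tau\int_0^1g(y)(1+\kappa y)^ddy\Big\}^{-1}\sum_{(y,z)\in\mathcal L,\ 0<y\le\tau}g(y/\tau)\,f\Big(\frac z{1+\kappa y/\tau}\Big).\tag{10}$$

**Theorem 4.** *Assume* (A1.1)–(B3), *let $x$ be random as above, and suppose that $\kappa_n\to\kappa$ and $\tau_n\to\tau\in[0,\infty]$. If $\tau=0$, the probability that $\hat\theta_{\rm L}(x)$ exists tends to zero. If $\tau>0$, then for every real $r$,*
$$P\big[\hat\theta_{\rm L}(x)\text{ exists},\ s_n\{\hat\theta_{\rm L}(x)-\theta(x)\}\le r\big]\to E\Big[\mathbf 1\{\det S(\nu)\ne0\}\,\Phi\Big(\frac{r-B(\nu,x)}{\sqrt{V(\nu,x)}}\Big)\Big],\tag{11}$$
*where $\Phi$ is the standard normal distribution function. Here $\nu$ is Lebesgue measure if $\tau=\infty$, and $\nu=\nu_{\mathcal L}$ if $\tau<\infty$. In the latter case $P\{\det S(\nu)=0\}>0$.*

**Proof.** The points within $b$ of a possible design point have Lebesgue measure at most $4^d\tau_n$. This settles $\tau=0$. If $\tau=\infty$, apply Lemma 1 and Theorem 1(a) along subsequences on which $\lambda_n(x)\to\infty$ almost surely.

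Let $0<\tau<\infty$ and $\mathcal L_n=\Lambda_n-(\tau_n/\kappa_n)e_1$. Lemma 3 gives $(x,\mathcal L_n)\xrightarrow{\mathcal D}(x,\mathcal L)$; when $\kappa=0$, use $r_0=\tau_n/\kappa_n$ and $r_1=\sqrt{r_0}$. If $d=2$, then $D\rho\to\infty$, so $\lambda_n\to\infty$ in probability at both coordinates of $x$. By Skorokhod's representation, we may assume that all these convergences hold almost surely, with evaluation points $x_n\to x$.

By (3), $\nu_n$ has the form (10) with $\mathcal L_n,\tau_n,\kappa_n$ and the normalizing constant $\tau_nG_n$. Almost surely, $\mathcal L$ has no point on the hyperplanes $y=0$ and $y=\tau$, or on the boundary of
$$\mathcal F=\{(y,z):0<y<\tau,\ |z|<1+\kappa y/\tau\}.$$
Hence $\nu_n\to\nu_{\mathcal L}$ on test functions. For large $n$, the pairs $(q,j)$ in the window correspond to the points of $\mathcal L\cap\mathcal F$, with fixed integer coordinates in convergent affine bases. When $S(\nu_{\mathcal L})$ is invertible, Theorem 1(a) applies.

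Suppose that $S(\nu_{\mathcal L})$ is singular. We show that the estimator does not exist for large $n$. The vector of $\Lambda_n$ indexed by $(q,j)$ is proportional to $(m\rho^d,u)$, where $u=(j/q-x)/b$. It thus suffices to show that the vectors arising from the window do not span $\mathbb R^{1+d}$.

If $\kappa>0$, singularity says that the corresponding vectors of $\Lambda$ do not span. This is a property of their integer coordinates, so it passes to $\Lambda_n$.

If $\kappa=0$, singularity says that the differences of the points of $\mathcal L\cap\mathcal F$ lie in a hyperplane containing $e_1$. Almost surely no such hyperplane is spanned by vectors of $\Lambda$, since no nonzero vector of $\Lambda^*$ is orthogonal to $e_1$. So the points lie in an affine subspace of dimension at most $d-1$. This property passes to $\mathcal L_n$, and the corresponding vectors of $\Lambda_n$ span at most $d$ dimensions.

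Dominated convergence now gives (11). Finally, missing the closure of $\mathcal F$ is an open condition on $\mathcal L$. It holds for $\Lambda=a^d\mathbb Z\times a^{-1}\mathbb Z^d$ with $a$ large, and with a suitable translation if $\kappa=0$. It therefore has positive probability. □

Under (8) we have $\tau_n\asymp D^{1-d/w}$. The three cases of Theorem 4 then correspond to $w<d$, $w=d$ and $w>d$.

## 5. Asymptotic distributions of Nadaraya–Watson estimators

Let $f(u)=uK(u)$ and $A_n=A_n(f)\in\mathbb R^d$. Condition (B3) forces
$$\tau_nb=\kappa_n\rho^{d+1}\to0,\qquad\text{that is,}\qquad\tau_n/b=o(s_n).\tag{12}$$
Whenever $\lambda_n(x)\to\infty$, Lemma 1, (3) and (5) therefore give
$$\frac{\tau_n}b\{\hat\theta_{\rm N}(x)-\theta(x)\}=\{1+o_p(1)\}\frac{\nabla\theta(x)\cdot A_n}{G_n}+o_p(1).\tag{13}$$
So a value of $\nabla\theta(x)\cdot A_n$ of order one already dominates the sampling error.

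Write $e(t)=e^{2\pi it}$ and $\hat K(\zeta)=\int K(u)e(-\zeta\cdot u)\,du$. With the notation of Section 4, define
$$\mathcal W=\frac1{4\pi^2}\sum_{\xi=(a,\zeta)\in\Lambda^*\setminus\{0\}}\frac{\nabla\hat K(\zeta)}a\big\{g(0)\cos(2\pi\xi\cdot U_0)-g(1)\cos(2\pi\xi\cdot U_1)\big\}.\tag{14}$$

**Theorem 5.** *Assume* (A1.1)–(B3).

(a) *Let $x\in\Omega$ be fixed, with $\lambda_n(x)\to\infty$ and $\nabla\theta(x)\ne0$. There are integers $D'\le D$ with $D'/D\to1$ such that, when $D$ is replaced by $D'$, the limit* (2) *holds but $s_n|\hat\theta_{\rm N}(x)-\theta(x)|\to\infty$ in probability.*

(b) *Let $x$ be random as in Section 4. Suppose that $K_1$ is infinitely differentiable on $\mathbb R$, $D/m\to0$ and $\tau_n\to\infty$. Then, for almost every $\Lambda$, the series* (14) *converges in mean square given $\Lambda$, and*
$$Dm^db^{d-1}\{\hat\theta_{\rm N}(x)-\theta(x)\}\xrightarrow{\mathcal D}\nabla\theta(x)\cdot\mathcal W.$$
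*Moreover, $E(c\cdot\mathcal W)^2=\infty$ for every nonzero $c\in\mathbb R^d$.*

**Proof.** (a) Choose $u_*$ with $\nabla\theta(x)\cdot f(u_*)\ne0$. The covering radius $h_n$ of the set $\Gamma_n$ in Lemma 1 tends to zero. So $\Gamma_n$ has a point within $h_n$ of $(1-h_n,(1+\kappa_n)u_*)$. Its indices $(q,j)$ satisfy $D_*:=q-m\le D$, $D_*/D\to1$ and $(j/q-x)/b\to u_*$.

Compare the sums $A_n$ for $D_*$ and for $D_*-1$. They have $O(\tau_n)$ nonzero terms in common, by Lemma 1, and the weights of those terms differ by $O(1/D)$. The two sums therefore differ by $g(1)f(u_*)+o(1)$. Hence one can choose $D'\in\{D_*,D_*-1\}$ so that $|\nabla\theta(x)\cdot A_n|$ stays bounded away from zero. Both (B3) and $\lambda_n(x)\to\infty$ are preserved. The claim follows from Lemma 1, Theorem 1, (12) and (13).

(b) Here $G_n\to1$ and $\lambda_n(x)\to\infty$ in probability. By (13), it suffices to prove $(x,A_n)\xrightarrow{\mathcal D}(x,\mathcal W)$. We show that only sizes near the two ends of their range matter.

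Let $\chi$ be smooth, equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Fix $R\ge1$ and put $J=R\rho^{-d}$, so that $D\ge2J$ for large $n$. Split $A_n=A_n^0+A_n^1+A_n^2$ by inserting into (3) the three weights
$$\chi\Big(\frac{q-m}J\Big),\qquad\chi\Big(\frac{m+D-q}J\Big),\qquad\chi_2(q)=1-\chi\Big(\frac{q-m}J\Big)-\chi\Big(\frac{m+D-q}J\Big).$$

*The middle term.* The function $\chi_2$ is smooth and supported in $(m,m+D)$. Poisson summation in $j$ and $\hat f(0)=0$ give
$$A_n^2=\sum_{k\ne0}\sum_{q\in\mathbb Z}\phi_k(q)\,e(-q\,k\cdot x),\qquad\phi_k(q)=\chi_2(q)g(y_q)(qb)^d\hat f(qbk).$$
Since $\hat f$ is a Schwartz function and $J\le D\le m$,
$$\int|\phi_k''|\lesssim J^{-1}\rho^d(1+\rho|k|)^{-2d-2},$$
with a constant independent of $k$ and $R$. Two summations by parts give
$$|A_n^2|\le\sum_{k\ne0}\frac{\alpha_k}{\|k\cdot x\|^2},\qquad\alpha_k\lesssim R^{-1}\rho^{2d}(1+\rho|k|)^{-2d-2}.$$
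For uniform $x$ it follows that
$$E\min(1,|A_n^2|)\le\sum_{k\ne0}4\sqrt{\alpha_k}\lesssim R^{-1/2}.$$
By absolute continuity, the given density of $x$ satisfies
$$\lim_{R\to\infty}\limsup_{n\to\infty}P(|A_n^2|>\epsilon)=0\qquad\text{for every }\epsilon>0.\tag{15}$$

*The end terms.* Apply Lemma 3 with $r_0=m\rho^d$ and $r_1=\tau_n$. Given $\Lambda$, the pair $(U_0,U_0+U_1)$ has the same law as $(U_0,U_1)$. Hence
$$(x,\ \Lambda_n-r_0e_1,\ \Lambda_n-(r_0+r_1)e_1)\xrightarrow{\mathcal D}(x,\ \Lambda+U_0,\ \Lambda+U_1).$$
The terms $A_n^0$ and $A_n^1$ are sums over bounded parts of these two translates. On those parts $q/m\to1$, while $g(y_q)$ tends to $g(0)$ and $g(1)$, respectively, all uniformly. The limiting translates almost surely have no point with $y=0$. So $(x,A_n^0+A_n^1)\xrightarrow{\mathcal D}(x,\mathcal W_R)$, where
$$\mathcal W_R=g(0)\sum_{\substack{(y,z)\in\Lambda+U_0\\y>0}}\chi(y/R)f(z)+g(1)\sum_{\substack{(y,z)\in\Lambda+U_1\\y<0}}\chi(-y/R)f(z).$$

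*Removal of the cutoff.* Regard the first sum as a function of $U_0$ on the torus. Its mean is zero, and its Fourier coefficient at $(a,\zeta)\in\Lambda^*\setminus\{0\}$ is
$$\hat f(\zeta)\int_0^\infty\chi(y/R)e(-ay)\,dy=\frac{\hat f(\zeta)}{2\pi ia}\Big\{1+\int_0^\infty\chi'(y)e(-aRy)\,dy\Big\}.$$
Almost surely $a\ne0$ for all these vectors. The expression in braces is bounded and tends to one as $R\to\infty$. The second sum is treated in the same way, and its limiting coefficients have the opposite sign.

By Siegel's formula,
$$E\sum_{\Lambda^*\setminus\{0\}}\min\{1,|\hat f(\zeta)|^2/a^2\}=4\int|\hat f|<\infty,$$
so $\sum|\hat f(\zeta)|^2/a^2$ is almost surely finite. Also $\hat f=i\nabla\hat K/(2\pi)$. Parseval's identity and dominated convergence show that $\mathcal W_R\to\mathcal W$ in mean square given $\Lambda$. Together with (15), this proves the convergence of $(x,A_n)$.

Finally,
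$$E\{(c\cdot\mathcal W)^2\mid\Lambda\}=\{g(0)^2+g(1)^2\}\sum_{\Lambda^*\setminus\{0\}}\frac{|c\cdot\hat f(\zeta)|^2}{4\pi^2a^2}.$$
By Siegel's formula its expectation is infinite, because $a^{-2}$ is not integrable at zero. □

## 6. Discussion

In all the limits above, each subject contributes at most one response to a window, and within-subject correlation is negligible, as in [15]. What distinguishes equally spaced grids from independent times is the position of the pooled design points. Under (8) with $w>d$, unequal sizes recover the random design limit for the local linear estimator almost everywhere. Between that case and the case $\ell(x)=0$ lie the points with $0<\ell(x)<\infty$. There the random design rate is attainable, but small bandwidth constants produce empty windows infinitely often.

For inference, the results favor local linear weights with bias and variance computed from the observed design. The proof of Theorem 1 shows that centering by $B(\hat\nu_n,x)$ and scaling by $V(\hat\nu_n,x)^{1/2}$ gives a standard normal limit whenever the limiting design matrix is invertible. This includes the threshold case of Theorem 4, where the constants in (2) no longer apply.

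The sizes were assumed independent of the curves, the covariance was estimated off the diagonal, and the bandwidth was smaller than the individual mesh. The effect in Theorem 5 comes from the positive values of $g$ at the ends of its support. The corresponding threshold for size distributions with smoothly decaying tails, such as the Poisson distribution, is not determined here.
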